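# Sharp parameter rules and limit plans for Orlicz space regularized optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal transport problems that are regularized with a convex function $\Phi$ with respect to the Lebesgue measure, after the marginals have been smoothed or discretized at a scale $\delta$. Known $\Gamma$-convergence results tie the regularization parameter $\gamma$ to $\delta$ so that the optimal values converge. We ask when the optimal *plans* approach solutions of the Kantorovich problem, and what they approach otherwise. For every superlinear $\Phi$ we give a rule that is necessary and sufficient for convergence for all data: $\gamma$ times the distance of $\Phi'$ from the functions $\alpha\log t+\beta$, on a range of order $\delta^{-2n}$, has to vanish. Hence, up to terms of linear growth, only multiples of the entropy allow $\gamma$ and $\delta$ to vanish independently. For $L^p$ regularization and given marginals with local dimensions, the threshold is determined by their Hausdorff dimensions. Beyond it, the limit plans match low with high local dimension and may even maximize the cost. For self-similar marginals we resolve the transition: the limits are mixtures of an optimal plan and the independent plan, with a Gaussian weight.

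## 1 Introduction

Let $\mu_1,\mu_2$ be probability measures on $Q=[0,1]^n$ and let $c$ be a continuous cost function. We are concerned with approximations of the Kantorovich problem

$$\min_{\pi\in\Pi(\mu_1,\mu_2)}\int c\,d\pi, \tag{OT}$$

where $\Pi(\mu_1,\mu_2)$ is the set of probability measures with marginals $\mu_1$ and $\mu_2$.

Lorenz and Mahler [13] add the term $\gamma\int\Phi(d\pi/d\lambda)\,d\lambda$, with a quasi-Young's function $\Phi$ and a product measure $\lambda$. If $\lambda$ is the Lebesgue measure, singular marginals must first be smoothed or discretized at some scale $\delta$. For both procedures, [13, Section 4] gives $\Gamma$-convergence to (OT) under a condition which, in its best form and up to a constant in the argument of $\Phi$, reads

$$\gamma\,\delta^{2n}\,\Phi_+(\delta^{-2n})\to0 . \tag{1.1}$$

This extends the entropic result of [7]. For quadratic regularization, the same condition is imposed in [11] to show that limits of regularized plans are optimal.

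Condition (1.1) makes the regularization term vanish along recovery sequences, and the negative results in [13] show that this term can persist or diverge otherwise. This does not settle the behavior of the plans, since the large part of the objective may be the same for all relevant competitors. Indeed, entropic plans are known not to depend on the product reference measure, whereas quadratic ones do [14, Remark 2.1]. This suggests the question treated here: *which relation between $\gamma$ and $\delta$ do the plans need, and where do they go if it is violated?*

Much is known when the reference measure is the product of the marginals. There, $\gamma\to0$ suffices for convergence, and rates [9], sharp asymptotics [5] and stability in the marginals [1] are available. In that setting the marginal densities are identically one, so the effects described below do not occur. For the Lebesgue reference we are not aware of an earlier necessary and sufficient condition for the plans, or of a description of their non-optimal limits.

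Our main tool is an exchange inequality. The idea of passing to the limit in a cyclical optimality condition, so that the values play no role, is due to Bernton, Ghosal and Nutz [3, 10] in the entropic case. We also use the block approximation of [6] and an ergodic argument of Beiglböck [2]. The matching of low with high densities in Section 4 is reminiscent of the staircase structure of the minimum norm point of a transportation polytope [4].

### 1.1 Notation and problem statement

We set $X=[-1,2]^n$, $\Omega=X\times X$ and $B(x,r)=x+[-r,r]^n$. The Lebesgue measure of $A$ is $|A|$. Integrals without a specified measure are Lebesgue integrals, and absolutely continuous measures are identified with their densities. Convergence of measures is tested with bounded continuous functions. We write $(f\oplus g)(x,y)=f(x)+g(y)$.

The two approximation schemes are described by a kernel $\eta$ and a map $[\,\cdot\,]_\delta$, where $0<\delta<1$.

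* **(S) Smoothing:** $\eta$ is a bounded probability density vanishing outside $[-1,1]^n$, and $[x]_\delta=x$.
* **(D) Discretization:** $\eta=\mathbf 1_{[0,1)^n}$, and $[x]_\delta=\delta\lfloor x/\delta\rfloor$ componentwise.

For $\mu\in\mathcal P(Q)$, take independent $\xi\sim\mu$ and $Y\sim\eta$, and let $\mu^\delta$ be the density of $\xi_\delta:=[\xi]_\delta+\delta Y$. This is the mollification of $\mu$ in case (S) and its piecewise constant approximation in case (D). In both cases

$$\xi_\delta\in B(\xi,\delta),\qquad \mu^\delta(x)\le\|\eta\|_\infty\,\delta^{-n}\mu(B(x,\delta)). \tag{1.2}$$

Given $\gamma_k$ and $\delta_k$, put $f_i^k=\mu_i^{\delta_k}$ and $F_k=f_1^k\otimes f_2^k$. The regularized problem is

$$\min_{\rho\in\Pi(f_1^k,f_2^k)\cap L^1(\Omega)}E_k(\rho),\qquad E_k(\rho):=\int_\Omega c_k\rho+\gamma_k\int_\Omega\Phi(\rho). \tag{P$_k$}$$

Here $c_k=c$ in case (S). In case (D), $c$ is replaced by its mean on each grid cell contained in $\Omega$. Thus $c_k\to c$ uniformly. By Jensen's inequality, the solutions of the Galerkin problem in [13] solve (P$_k$) in case (D).

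The following is assumed throughout.

**Assumption 1.1.** One of the schemes (S), (D) is fixed, $\gamma_k>0$, $\delta_k\to0$ and $c\in\mathcal C(\Omega)$. The function $\Phi:[0,\infty)\to\mathbb R$ is convex and continuous with $\Phi(t)/t\to\infty$ as $t\to\infty$. Its right derivative is denoted by $\varphi$.

Since $F_k$ is bounded and $\Phi$ is superlinear, the direct method yields a minimizer $\rho_k$ of (P$_k$). We call a sequence of minimizers *consistent* if all its cluster points solve (OT).

### 1.2 Contribution and Organization

Section 2 contains the exchange inequality and two further auxiliary results. Section 3 gives the first main result, Theorem 3.1, which characterizes consistency for all marginals and costs. It needs no doubling condition on $\Phi$. It shows that (1.1) is necessary for $L^p$ regularization but can be weakened for other $\Phi$, and it leads to a characterization of the entropy (Corollary 3.2).

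Section 4 treats given marginals. Theorem 4.2 shows that absolutely continuous marginals need no relation between $\gamma$ and $\delta$, and that the dimensions of singular marginals can enter the limit problem as an additional cost. For $L^p$ regularization, Theorem 4.5 determines the critical exponent and describes limits beyond it. Theorem 4.7 identifies the limits in the critical window for self-similar marginals. Three technical proofs are deferred to the appendix.

## 2 Exchange of mass and auxiliary results

We begin with an optimality condition that requires neither dual solutions nor differentiability of $\Phi$. In cycles of length $N$, the index $N+1$ stands for $1$.

**Lemma 2.1 (Exchange inequality).** *Let $\rho$ solve (P$_k$) and let $N\ge2$. For $\rho^{\otimes N}$-a.e. $(x_j,y_j)_{j=1}^N$ and all numbers $0<a_j<\rho(x_j,y_j)$ and $b_j>\rho(x_{j+1},y_j)$,*

$$\sum_j\big(c_k(x_j,y_j)+\gamma_k\varphi(a_j)\big)\le\sum_j\big(c_k(x_{j+1},y_j)+\gamma_k\varphi(b_j)\big). \tag{2.1}$$

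*Proof.* As $\varphi$ is monotone, it suffices to treat fixed rational $a_j,b_j$. If the claim fails, there are $r>0$ and $A\subset\Omega^N$ with $|A|>0$ on which (2.1) is false, $\rho(x_j,y_j)>a_j+r$ and $\rho(x_{j+1},y_j)<b_j-r$.

Let $g_j$ and $h_j$ be the densities of the images of $\mathbf 1_A$ under the projections to $(x_j,y_j)$ and $(x_{j+1},y_j)$. They are bounded, and $\sum g_j$ and $\sum h_j$ have the same marginals. For small $t>0$, the function $\rho'=\rho+t\sum_j(h_j-g_j)$ satisfies $|\rho'-\rho|<r$. Hence $\rho'>a_j$ a.e. on $\{g_j>0\}$ and $0<\rho'<b_j$ a.e. on $\{h_j>0\}$, while $\rho'=\rho$ outside these sets. So $\rho'$ is feasible.

On these sets convexity gives $\Phi(\rho')-\Phi(\rho)\le\varphi(\rho')(\rho'-\rho)$. Therefore

$$\Phi(\rho')-\Phi(\rho)\le t\sum_j\big(\varphi(b_j)h_j-\varphi(a_j)g_j\big)\quad\text{a.e. in }\Omega .$$

Consequently $E_k(\rho')-E_k(\rho)$ is at most $t$ times the integral over $A$ of the right-hand side minus the left-hand side of (2.1). This is negative, a contradiction. ∎

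Note that under $\rho^{\otimes N}$ each pair $(x_{j+1},y_j)$ has density $F_k$. The next lemma gives the typical size of its factors.

**Lemma 2.2.** *The ratio $\mu^\delta(\xi_\delta)\big/\big(\delta^{-n}\mu(B(\xi,2\delta))\big)$ is a.s. at most $\|\eta\|_\infty$. It is smaller than $\varepsilon$ with probability at most $6^n\varepsilon$.*

*Proof.* We have $B(\xi_\delta,\delta)\subset B(\xi,2\delta)\subset B(\xi_\delta,3\delta)$. The first claim thus follows from (1.2). The probability in the second is at most the $\mu^\delta$-measure of $\{x:\mu^\delta(x)<\varepsilon\delta^{-n}\mu(B(x,3\delta))\}$. This is at most $\varepsilon\delta^{-n}\int\mu(B(x,3\delta))\,dx=6^n\varepsilon$. ∎

Finally, we need a local form of the stability of Cauchy's equation, which goes back to Hyers [12] and Skof [15]. A short proof is in Appendix A.

**Lemma 2.3.** *Let $g:[0,2L]\to\mathbb R$ be bounded with $|g(u+v)-g(u)-g(v)|\le\omega$ for $u,v\in[0,L]$. Then $|g(u)-ug(L)/L|\le3\omega$ on $[0,2L]$.*

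## 3 The sharp parameter rule

In this section $\gamma_k\to0$. We measure the distance of $\Phi$ from the entropies by

$$D_\Phi(T):=\inf_{\alpha,\beta\in\mathbb R}\ \sup_{1\le t\le T}|\varphi(t)-\alpha\log t-\beta| .$$

The relevant range of densities is given by

$$T_k:=\kappa\,\delta_k^{-2n},\qquad \kappa:=\min\{\|K\|_\infty: K\in\Pi(\eta,\eta)\cap L^\infty\}.$$

The minimum exists by weak-$*$ compactness, and $\kappa=1$ in case (D). Let $E$ be the objective of (OT). We extend $E$ and $E_k$ by $+\infty$ outside their feasible sets, and write $e_k$ for the minimum of (P$_k$) with zero cost.

**Theorem 3.1.** *The following statements are equivalent.*

1. *$\gamma_kD_\Phi(aT_k)\to0$ for every $a\in(0,1)$.*
2. *For all $\mu_1,\mu_2$ and $c$, the functionals $E_k-e_k$ $\Gamma$-converge to $E$ on $\mathcal P(\Omega)$.*
3. *For all $\mu_1,\mu_2$ and $c$, every sequence of minimizers is consistent.*
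4. *For $c(x,y)=|x-y|^2$ and all $\mu_1,\mu_2$, some sequence of minimizers is consistent.*

The implications 2 ⇒ 3 ⇒ 4 are immediate. The other two are proved in Sections 3.1 and 3.2. We first note some consequences.

**Corollary 3.2 (Characterization of the entropy).** *The statements of Theorem 3.1 hold for all null sequences $(\gamma_k)$, $(\delta_k)$ if and only if $\Phi(t)=\alpha t\log t+O(t)$ as $t\to\infty$, for some $\alpha>0$.*

*Proof.* Statement 1 holds for all null sequences exactly if the nondecreasing function $D_\Phi$ is bounded. In that case, evaluation at $t=1$ and $t=\mathrm e$ shows that nearly optimal pairs $(\alpha,\beta)$ stay bounded as $T\to\infty$. So $D_\Phi$ is bounded exactly if $\varphi-\alpha\log$ is bounded on $[1,\infty)$ for some $\alpha$, and $\alpha>0$ by superlinearity. Integration then gives the asserted form of $\Phi$. The converse follows from

$$\frac{\Phi(t)-\Phi(t/2)}{t/2}\le\varphi(t)\le\frac{\Phi(2t)-\Phi(t)}{t}.\qquad ∎$$

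**Example 3.3.** The following rules are obtained from $4D_\Phi(T)\ge|\varphi(T)-2\varphi(\sqrt T)+\varphi(1)|$ and the upper bounds given by $\alpha\in\{0,1\}$.

| $\Phi(t)$ | necessary and sufficient rule |
|---|---|
| $t\log t$ | none beyond $\gamma\to0$ |
| $t\log t+t\log^q(1+t)$, $0<q<1$ | $\gamma\log^q(1/\delta)\to0$ |
| $t\log^q(1+t)$, $q>0$, $q\ne1$ | $\gamma\log^q(1/\delta)\to0$ |
| $t^p/p$, $p>1$ | $\gamma\delta^{-2n(p-1)}\to0$ |
| $\mathrm e^t-1$ | $\liminf\delta^{2n}\log(1/\gamma)\ge\kappa$ |

In the first two rows (1.1) would require $\gamma\log(1/\delta)\to0$. Both belong to the space $L\log L$, so the rule is not a property of the Orlicz space. The last row shows that the constant $\kappa$ matters.

### 3.1 Sufficiency

*Proof of 1 ⇒ 2.*

i) *liminf-condition.* Limits of feasible plans lie in $\Pi(\mu_1,\mu_2)$, and $E_k(\rho)-e_k\ge\int c_k\rho$. This gives the condition.

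ii) *limsup-condition.* If $\mu_1$ is a Dirac measure, then $\Pi(\mu_1,\mu_2)$ is a singleton and minimizers for the zero cost form a recovery sequence. Otherwise there is $a\in(0,1)$ with $\sup_x\mu_1(B(x,\delta_k))\le a$ for large $k$.

By block approximation [6], the plans $\pi$ with $\pi\le M\mu_1\otimes\mu_2$ for some $M$ are dense in $\Pi(\mu_1,\mu_2)$. Indeed, on each cell of a fine product partition one replaces a given plan by the multiple of $\mu_1\otimes\mu_2$ with the same mass. By a diagonal argument it suffices to treat such $\pi$.

Let $K$ attain $\kappa$, and let $\tilde\rho_k$ be the image of $\pi\otimes K$ under

$$((x,y),z)\mapsto([x]_{\delta_k},[y]_{\delta_k})+\delta_kz .$$

Then $\tilde\rho_k$ is feasible, $\tilde\rho_k\to\pi$, and $\tilde\rho_k(x,y)\le T_k\,\mu_1(B(x,\delta_k))\le aT_k$. The same map sends $(\mu_1\otimes\mu_2)\otimes(\eta\otimes\eta)$ to $F_k$. Relative entropy does not increase under maps, so

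$$\int\tilde\rho_k\log\frac{\tilde\rho_k}{F_k}\le\log M+\int K\log K-2\int\eta\log\eta<\infty. \tag{3.1}$$

It remains to show that $\gamma_k\int\Phi(\tilde\rho_k)\le e_k+o(1)$.

By statement 1, there are $\alpha_k,\beta_k$ with $\gamma_k\varphi-\alpha_k\log-\beta_k\to0$ uniformly on $[1,aT_k]$. Evaluation at $1$ and $\mathrm e$ gives $\alpha_k,\beta_k\to0$, so we may take $\beta_k=0$. Since $\varphi$ is nondecreasing, a negative $\alpha_k$ may be replaced by $0$. After integration we find $\omega_k\to0$ such that

$$|\gamma_k\varphi(t)-\alpha_k\log t|\le\omega_k\ \text{ on }[1,aT_k],\qquad|\gamma_k\Phi(t)-\alpha_kt\log t|\le\omega_k(1+t)\ \text{ on }[0,aT_k].$$

For every feasible $\rho$, the integral $\int\rho\log F_k$ has the same value $S_k:=\sum_i\int f_i^k\log f_i^k$. Hence (3.1) yields

$$\gamma_k\int\Phi(\tilde\rho_k)\le\alpha_kS_k+o(1).$$

For the matching lower bound, put $s=\min\{\max\{F_k,1\},aT_k\}$. Then $s\le1+F_k$, and by (1.2) we have $F_k\le Cs$ with $C$ independent of $k$. For feasible $\rho$, convexity gives

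$$\gamma_k\Phi(\rho)\ge\gamma_k\Phi(s)+\gamma_k\varphi(s)(\rho-s)\ge\alpha_k\rho\log s-\omega_k(1+2s+\rho).$$

Integrating, we obtain $e_k\ge\alpha_kS_k-\alpha_k\log C-3\omega_k(1+|\Omega|)=\alpha_kS_k-o(1)$. ∎

### 3.2 Necessity

We need fixed marginals whose approximations have densities of a prescribed order. We say that $\nu\in\mathcal P(Q)$ has *height* $(s_k)$ along a subsequence if, for some $C$ and all $k$ in that subsequence,

$$\nu^{\delta_k}\le Cs_k\qquad\text{and}\qquad|\{\nu^{\delta_k}>0\}|\le C/s_k .$$

**Lemma 3.4.** *Let $J\subset Q$ be a closed cube and $1\le s_k=O(\delta_k^{-n})$. Every subsequence has a further subsequence along which some $\nu\in\mathcal P(J)$ has height $(s_k)$. If $s_k\to\infty$ and $s_k\delta_k^n\to0$, one can achieve $|\{\nu^{\delta_k}>0\}|\le3^n/s_k$.*

The proof is a Cantor construction and is given in Appendix B.

Let $c(x,y)=|x-y|^2$. Given $\zeta>0$, choose closed cubes $J,J'\subset Q$ whose diameters are smaller than their distance and with $\operatorname{diam}(J\cup J')^2<\zeta/2$. Let $U,U'$ be neighborhoods of $J,J'$ with disjoint closures, such that $0\le c_k\le\zeta/2$ on $(U\cup U')^2$ for large $k$. We test with the marginals

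$$\mu_i=w\nu_i+(1-w)\nu_i',\qquad 0<w<1,\quad\nu_i\in\mathcal P(J),\quad\nu_i'\in\mathcal P(J').$$

Here $\nu_i,\nu_i'$ have heights $s_i,s_i'$ along a common subsequence. We restrict attention to this subsequence and suppress the index $k$ of the heights.

**Lemma 3.5.** *Let $(\rho_k)$ be a consistent sequence of minimizers for these data. Then $\rho_k(U\times U)\to w$. Suppose that $t_k>0$ satisfies*

$$\liminf_k\rho_k\big((U\times U)\cap\{\rho_k>t_k\}\big)>0. \tag{3.2}$$

*Then for every sufficiently small $\varepsilon>0$ and all large $k$,*

$$\gamma_k\big(\varphi(t_k)+\varphi(\varepsilon s_1's_2')-\varphi(\varepsilon s_1s_2')-\varphi(\varepsilon s_1's_2)\big)\le\zeta. \tag{3.3}$$

*How small $\varepsilon$ must be does not depend on $(t_k)$, and for such $\varepsilon$ the choice $t_k=\varepsilon s_1s_2$ satisfies (3.2).*

*Proof.* Every plan in $\Pi(\mu_1,\mu_2)$ gives equal mass to $J\times J'$ and $J'\times J$. For an optimal plan this mass is zero, since exchanging targets would lower the cost. By consistency, the $\rho_k$-masses of $U\times U'$ and $U'\times U$ tend to $0$, and those of $U\times U$ and $U'\times U'$ tend to $w$ and $1-w$.

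In $U\times U$, the density $\rho_k$ lives on a set of measure at most $C^2/(s_1s_2)$. The part where $\rho_k\le\varepsilon s_1s_2$ thus has mass at most $C^2\varepsilon$. The same holds in $U'\times U'$ with $s_1's_2'$. We take $\varepsilon<\min\{w,1-w\}/C^2$, which proves the last assertion. Moreover,

$$F_k\big((U\times U')\cap\{\rho_k\ge\varepsilon s_1s_2'\}\big)\le C^2\varepsilon^{-1}\rho_k(U\times U')\to0,$$

and likewise on $U'\times U$.

Hence, for large $k$, with positive $\rho_k^{\otimes2}$-probability we have $(x_1,y_1)\in U\times U$, $(x_2,y_2)\in U'\times U'$ and

$$\rho_k(x_1,y_1)>t_k,\quad\rho_k(x_2,y_2)>\varepsilon s_1's_2',\quad\rho_k(x_1,y_2)<\varepsilon s_1s_2',\quad\rho_k(x_2,y_1)<\varepsilon s_1's_2 .$$

Lemma 2.1 gives (3.3). ∎

*Proof of 4 ⇒ 1.* Fix $a\in(0,1)$.

i) *Constant factors do not matter.* We claim that for every $\varepsilon\in(0,1)$,

$$\sup_{1\le t\le aT_k}\gamma_k\big(\varphi(t)-\varphi(\varepsilon t)\big)\to0. \tag{3.4}$$

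Otherwise, along a subsequence, $\gamma_k(\varphi(t_k)-\varphi(\varepsilon t_k))>\zeta$ for some $\zeta>0$ and $t_k\in[1,aT_k]$. This inequality persists if $\varepsilon$ is decreased, and $\gamma_k\to0$ forces $t_k\to\infty$. It contradicts (3.3) as soon as we have test marginals which satisfy (3.2) and whose four components all have height $\sqrt{t_k}$. After passing to a subsequence, there are two cases.

Suppose that $t_k/T_k\to0$. Take $w=1/2$ and apply Lemma 3.4 with $s_k=2\cdot3^n\sqrt{t_k}$. In $U\times U$, the density $\rho_k$ then lives on a set of measure at most $1/(4t_k)$. The part where $\rho_k\le t_k$ has mass at most $1/4<w$, so (3.2) holds.

Suppose that $t_k/T_k$ is bounded away from zero. Then Dirac measures have height $\sqrt{t_k}$. Take $w\in(a,1)$, let $\nu_1=\nu_2$ be the Dirac measure at some $x_0\in J$, and let $\nu_1'=\nu_2'$ be a Dirac measure in $J'$. For $z\in[-1,1]^{2n}$ define

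$$K_k(z)=w^{-1}\delta_k^{2n}\,\big(\rho_k\mathbf 1_{\{\rho_k\le t_k\}}\big)\big(([x_0]_{\delta_k},[x_0]_{\delta_k})+\delta_kz\big).$$

Then $K_k\le a\kappa/w$, and both marginals of $K_k$ are at most $\eta$. If (3.2) failed, then $\int K_k\to1$ along a subsequence. A weak-$*$ limit in $L^\infty$ would be an element of $\Pi(\eta,\eta)$ with norm at most $a\kappa/w<\kappa$, which is impossible. This proves (3.4).

ii) *Approximate additivity.* Let

$$\omega_k=\sup\gamma_k\big(\varphi(s_1s_2)+\varphi(s_1's_2')-\varphi(s_1s_2')-\varphi(s_1's_2)\big),$$

where the four numbers range over $[1,\sqrt{aT_k}]$. Suppose that $\omega_k>2\zeta>0$ along a subsequence, and choose numbers for which the expression exceeds $2\zeta$. Four applications of Lemma 3.4 give test marginals with these heights. Now (3.3) with $t_k=\varepsilon s_1s_2$, combined with (3.4), bounds the expression by $\zeta+o(1)$. This contradiction shows that $\omega_k\to0$.

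iii) *Conclusion.* Interchanging $s_2$ and $s_2'$ changes the sign of the expression, so $\omega_k$ also bounds its absolute value. With $s_1'=s_2'=1$, we see that Lemma 2.3 applies to $g(u)=\gamma_k(\varphi(\mathrm e^u)-\varphi(1))$ and $2L=\log(aT_k)$. Hence $\gamma_kD_\Phi(aT_k)\le3\omega_k\to0$. ∎

## 4 Limit plans for given marginals

We now fix the marginals and assume $\varphi\ge0$, as holds for Young's functions. The sequence $(\gamma_k)$ need not tend to zero.

To keep track of the size of the marginal densities, we add it as a coordinate. Given $L_k\to\infty$ and numbers $m_i^k$, set

$$\ell_i^k=\frac{\log f_i^k-m_i^k}{L_k},\qquad W_k(s)=\gamma_k\varphi\big(\exp(m_1^k+m_2^k+L_ks)\big).$$

The *lifted plan* $\hat\pi_k$ is the image of $\rho_k$ under $(x,y)\mapsto(x,\ell_1^k(x),y,\ell_2^k(y))$. We denote the four coordinates by $(x,u,y,v)$, and the two marginals on $X\times\mathbb R$ by $\hat\mu_i^k$. If these marginals are tight, every cluster point of $(\rho_k)$ is the projection of a cluster point $\hat\pi$ of $(\hat\pi_k)$.

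**Lemma 4.1.** *Let $\hat\pi_k\to\hat\pi$ along a subsequence. Let $(x_j,u_j,y_j,v_j)\in\operatorname{spt}\hat\pi$ for $j=1,\dots,N$, where $N\ge2$, and let $r>0$. For all large $k$ in the subsequence,*

$$\sum_j\big(c(x_j,y_j)+W_k(u_j+v_j-r)\big)\le r+\sum_j\big(c(x_{j+1},y_j)+W_k(u_{j+1}+v_j+r)\big). \tag{4.1}$$

*Proof.* Choose open neighborhoods $V_j$ of the given points in which $u$ and $v$ vary by less than $r/4$, and so small that each of the $2N$ values of $c$ varies by less than $r/(4N)$. There is $\varepsilon>0$ with $\prod_j\hat\pi_k(V_j)>2N\varepsilon$ for large $k$. On the other hand,

$$\rho_k(\{\rho_k\le\varepsilon F_k\})\le\varepsilon,\qquad F_k(\{\rho_k\ge F_k/\varepsilon\})\le\varepsilon .$$

So there are points $(x_j',y_j')$ with lifts in $V_j$ to which Lemma 2.1 applies with $a_j=\varepsilon F_k(x_j',y_j')$ and $b_j=F_k(x_{j+1}',y_j')/\varepsilon$. For large $k$ we have $|\log\varepsilon|\le rL_k/2$ and $\|c_k-c\|_\infty\le r/(4N)$. Monotonicity of $\varphi$ gives (4.1). ∎

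### 4.1 General Young's functions

The *local dimension* of $\mu_i$ at $x$ is $d_i(x)=\lim_{r\to0}\log\mu_i(B(x,r))/\log r$, if the limit exists. The $\mu_i$-essential infimum of the corresponding lower limit is the (lower) *Hausdorff dimension* $\dim\mu_i$.

We use the fact that, for a continuous cost on compact spaces, a plan concentrated on a cyclically monotone set is optimal [16, Theorem 5.10].

**Theorem 4.2.** *Let $(\rho_k)$ be a sequence of minimizers.*

1. *If $\mu_1,\mu_2$ are absolutely continuous and $\gamma_k\to0$, then $(\rho_k)$ is consistent.*
2. *If $\gamma_k\varphi(\delta_k^{-s})\to0$ for some $s>2n-\dim\mu_1-\dim\mu_2$, then $(\rho_k)$ is consistent.*
3. *Suppose that $d_i$ exists $\mu_i$-a.e., and that $\gamma_k\varphi(\delta_k^{-s})\to W(s)$ for all $s$, with a continuous $W:\mathbb R\to\mathbb R$. Then every cluster point of $(\rho_k)$ is an optimal plan for the cost*
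$$c(x,y)+W\big(2n-d_1(x)-d_2(y)\big).$$

*Proof.* We take $m_i^k=0$. Note that $f_i^k(\{f_i^k<\varepsilon\})\le\varepsilon|X|$.

In the first case $(f_i^k)$ converges in $L^1$ and is therefore uniformly integrable. Thus $\log f_i^k$ is bounded in probability under $f_i^k$. Let $L_k\to\infty$ so slowly that $W_k(1)\to0$. Then the lifted plans are tight and every $\hat\pi$ lives on $\{u=v=0\}$. Letting $k\to\infty$ and then $r\to0$ in (4.1) shows that $\operatorname{spt}\hat\pi$ is $c$-cyclically monotone.

In the other two cases we take $L_k=\log(1/\delta_k)$, so that $W_k(s)=\gamma_k\varphi(\delta_k^{-s})$. For $\xi\sim\mu_i$, Lemma 2.2 gives

$$\ell_i^k(\xi_{\delta_k})-n+\frac{\log\mu_i(B(\xi,2\delta_k))}{\log\delta_k}\to0\quad\text{in probability}. \tag{4.2}$$

Hence the lifted plans are tight, and on $\operatorname{spt}\hat\pi$ we have $0\le u\le n-\dim\mu_1$ and $0\le v\le n-\dim\mu_2$. In the second case all terms $W_k$ in (4.1) tend to zero if $r$ is small, and we conclude as before.

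If the local dimensions exist, (4.2) shows that

$$\hat\mu_i^k\to(\mathrm{id},n-d_i)_\#\mu_i . \tag{4.3}$$

Couplings of these limits correspond bijectively to elements of $\Pi(\mu_1,\mu_2)$. By (4.1), $\operatorname{spt}\hat\pi$ is cyclically monotone for the continuous cost $c(x,y)+W(u+v)$. This proves the third claim. ∎

**Example 4.3.**

1. Let both marginals be absolutely continuous, with the density of $\mu_1$ not in $L^\Phi$. By Jensen's inequality and Fatou's lemma, the optimal values tend to $+\infty$ if $\gamma_k\to0$ slowly enough. The plans are nevertheless consistent.
2. Let $\Phi(t)=t\log^2(1+t)$ and $\gamma_k\log^2(1/\delta_k)\to\omega\in(0,\infty)$. Then $W(s)=\omega s_+^2$. Up to functions of one variable, the limit cost is $c(x,y)+2\omega\,d_1(x)d_2(y)$.

### 4.2 $L^p$ regularization

From now on $\Phi(t)=t^p/p$ with $p>1$, so minimizers are unique. Put $\tau_k=\gamma_k^{-1/(p-1)}$. Let $\rho_k^0$ be the minimizer for the zero cost and $\hat\pi_k^0$ its lift. The next result splits the limit into a part that ignores the cost and a part that optimizes it.

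**Proposition 4.4.** *Suppose that $\hat\mu_i^k\to\hat\mu_i$ and $(\log\tau_k-m_1^k-m_2^k)/L_k\to\theta\in\mathbb R$. Let $\hat\pi_k\to\hat\pi$ and $\hat\pi_k^0\to\hat\pi^0$ along a subsequence. Set $H=\{u+v>\theta\}$ and $G=\{u+v<\theta\}$.*

1. *If $s+t\ge\theta$, then $\hat\pi(u>s,\,v>t)=\big(\hat\mu_1(u>s)+\hat\mu_2(v>t)-1\big)_+$.*
2. *$\hat\pi=\hat\pi^0$ on $H$.*
3. *Let $0\le\pi'\le\hat\pi$, and let $\tilde\pi\ge0$ be concentrated on $G$ with the same marginals on $X\times\mathbb R$ as $\pi'$. Then $\int c\,d\pi'\le\int c\,d\tilde\pi$.*

*Proof.* We have $W_k(s)=\exp\big((p-1)L_k(s-\theta+o(1))\big)$.

i) The difference of $\hat\pi(u>s,v>t)$ and $\hat\pi(u\le s,v\le t)$ equals $\hat\mu_1(u>s)+\hat\mu_2(v>t)-1$. It therefore suffices to show that one of these two masses is zero. If not, $\operatorname{spt}\hat\pi$ contains points with $u_1>s\ge u_2$ and $v_1>t\ge v_2$. For small $r$,

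$$u_1+v_1-r>\max\{\theta,\ u_1+v_2+r,\ u_2+v_1+r\}.$$

Then $W_k(u_1+v_1-r)$ tends to infinity faster than the right-hand side of (4.1), a contradiction.

ii) Test the variational inequality for each of $\rho_k,\rho_k^0\in L^p$ with the other one, and add. This gives

$$\tau_k^{1-p}\int\big(\rho_k^{p-1}-(\rho_k^0)^{p-1}\big)(\rho_k-\rho_k^0)\le2\|c\|_\infty .$$

Let $S=\max\{\rho_k,\rho_k^0\}$. Since $1-z^{p-1}\ge\min\{1,p-1\}(1-z)$ on $[0,1]$, it follows that

$$\int_{\{S>0\}}\Big(\frac S{\tau_k}\Big)^{p-1}\frac{(\rho_k-\rho_k^0)^2}{S}\le C,$$

with $C$ independent of $k$.

Fix $M>1$ and consider the set $\{F_k\ge M^2\tau_k\}$. On its part where $S\le M\tau_k$, we have $|\rho_k-\rho_k^0|\le F_k/M$. On the rest we use the Cauchy–Schwarz inequality and $\int S\le2$. Altogether,

$$\int_{\{F_k\ge M^2\tau_k\}}|\rho_k-\rho_k^0|\le M^{-1}+(2CM^{1-p})^{1/2}.$$

For any $r>0$ and large $k$, this set contains $\{\ell_1^k\oplus\ell_2^k\ge\theta+r\}$. As $M$ is arbitrary, $\hat\pi$ and $\hat\pi^0$ agree on continuous functions with compact support in $H$.

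iii) We adapt the argument of [2]. By (4.1), points of $\operatorname{spt}\hat\pi$ satisfy

$$\sum_jc(x_j,y_j)\le\sum_jc(x_{j+1},y_j)\qquad\text{whenever }u_{j+1}+v_j<\theta\text{ for all }j. \tag{4.4}$$

We may assume $\pi'\neq0$ and normalize $\pi'$ and $\tilde\pi$ to have mass one. Alternating their disintegrations gives a stationary Markov chain $(\mathbf x_j,\mathbf y_j)_{j\ge0}$ in $(X\times\mathbb R)^2$ with $(\mathbf x_j,\mathbf y_j)\sim\pi'$ and $(\mathbf x_{j+1},\mathbf y_j)\sim\tilde\pi$. Almost surely, all pairs of the first kind lie in $\operatorname{spt}\hat\pi$ and all pairs of the second kind lie in $G$.

By Poincaré recurrence, $\mathbf y_N$ a.s. returns infinitely often to every neighborhood of $\mathbf y_0$. Since $G$ is open and contains $(\mathbf x_1,\mathbf y_0)$, it contains $(\mathbf x_1,\mathbf y_N)$ for infinitely many $N$. For these $N$ we can close the cycle, and (4.4) gives

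$$\Sigma_N:=\sum_{j=1}^N\big(c(\mathbf x_j,\mathbf y_j)-c(\mathbf x_{j+1},\mathbf y_j)\big)\le2\|c\|_\infty ,$$

where $\mathbf x_{N+1}$ is now the next state of the chain. By Birkhoff's theorem, $\Sigma_N/N$ converges a.s. to a limit with mean $\int c\,d\pi'-\int c\,d\tilde\pi$. This limit is a.s. nonpositive, and the claim follows. ∎

To state the consequences, we introduce a transport problem with a constraint on the dimensions:

$$V(d):=\inf\Big\{\int c\,d\pi\ :\ \pi\in\Pi(\mu_1,\mu_2),\ \ d_1\oplus d_2\ge d\ \ \pi\text{-a.e.}\Big\}.$$

The function $V$ is nondecreasing, so it has at most countably many discontinuities.

**Theorem 4.5 (Phase transition).** *Suppose that $d_i$ exists $\mu_i$-a.e. for $i=1,2$, and that for some $d_*\in\mathbb R$*

$$\gamma_k=\delta_k^{(p-1)(2n-d_*)+o(1)} .$$

1. *If $d_*<\dim\mu_1+\dim\mu_2$, the minimizers are consistent for every cost. If $d_*>\dim\mu_1+\dim\mu_2$ and neither marginal is a Dirac measure, they are inconsistent for some continuous cost.*
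2. *Whenever $s+t\le d_*$, every cluster point $\pi$ moves the least possible mass between $\{d_1<s\}$ and $\{d_2<t\}$, that is,*
$$\pi(d_1<s,\ d_2<t)=\big(\mu_1(d_1<s)+\mu_2(d_2<t)-1\big)_+ .$$
3. *If $V$ is finite and right-continuous at $d_*$, every cluster point solves the problem defining $V(d_*)$.*

*Proof.* By (4.3), Proposition 4.4 applies with $m_i^k=0$, $L_k=\log(1/\delta_k)$ and $\theta=2n-d_*$. The set $H$ corresponds to $\{d_1\oplus d_2<d_*\}$. Claim 2 is then the first part of the proposition.

If $V(d_*)<\infty$, some plan vanishes on all rectangles in claim 2, so $\pi$ does too. Countably many of them cover $\{d_1\oplus d_2<d_*\}$, hence $\pi$ is feasible for $V(d_*)$. The third part of the proposition, with $\pi'=\hat\pi$, gives $\int c\,d\pi\le V(d)$ for all $d>d_*$. This proves claim 3.

The first half of claim 1 follows from Theorem 4.2. For the second, choose Borel sets $A_i$ with $0<\mu_i(A_i)<1$ and $d_1\oplus d_2<d_*$ on $A_1\times A_2$. As $\pi$ ranges over $\Pi(\mu_1,\mu_2)$, the mass $\pi(A_1\times A_2)$ fills the interval

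$$\big[(\mu_1(A_1)+\mu_2(A_2)-1)_+,\ \min_i\mu_i(A_i)\big],$$

which has some length $l>0$. Take continuous $\chi_i:X\to[0,1]$ with $\sum_i\|\chi_i-\mathbf 1_{A_i}\|_{L^1(\mu_i)}<l/4$. Optimal plans for the two costs $\pm\chi_1\otimes\chi_2$ then give different masses to $A_1\times A_2$. By the second part of the proposition, limits of the two sequences of minimizers along a common subsequence give it the same mass. So one of the two sequences is inconsistent. ∎

The limit can be as far from optimal as possible.

**Example 4.6 (Convergence to the worst plan).** Let $n=1$ and $\gamma_k=\delta_k^{(p-1)(2-d_*)}$ with any $d_*>0$. This covers every power of $\delta_k$ with exponent below the one in (1.1). Let $h$ be the binary entropy function in base 2. Choose a continuous, strictly increasing $g:[0,1]\to(0,1/2)$ with $h(g(1))<d_*/2$. Let $\mu$ be the law of $\xi=\sum_j2^{-j}z_j$, where the binary digits satisfy

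$$\mathbb P(z_{j+1}=1\mid z_1,\dots,z_j)=g\Big(\sum_{l\le j}2^{-l}z_l\Big).$$

This measure has no atoms. Let $I_j$ be the dyadic interval of length $2^{-j}$ containing $\xi$. The strong law for bounded martingale differences gives $-j^{-1}\log_2\mu(I_j)\to h(g(\xi))$ a.s. By Lemma 2.2 for scheme (D) with $\varepsilon=j^{-2}$ and the Borel–Cantelli lemma, the local dimension of $\mu$ is a.e. the strictly increasing function $h\circ g$.

For $\mu_1=\mu_2=\mu$ and either scheme, Theorem 4.5 now yields

$$\pi\big([0,x)\times[0,y)\big)=\big(\mu([0,x))+\mu([0,y))-1\big)_+\qquad\text{for all }x,y\in[0,1].$$

Thus, for every cost, $\rho_k$ converges to the decreasing coupling. For $c(x,y)=|x-y|^2$ this plan *maximizes* the transport cost, while (OT) is solved by the identity.

### 4.3 The critical window for self-similar marginals

Fix an integer $b\ge2$ and probability vectors $P_1,P_2$ on $\{0,\dots,b-1\}^n$. Let $\mu_i$ be the law of $\sum_{j\ge1}b^{-j}z_j$ with independent digits $z_j\sim P_i$, and assume $\mu_i(\partial Q)=0$. Denote the mean and standard deviation of $-\log P_i(z_1)$ by $h_i$ and $\sigma_i$, so that $\dim\mu_i=h_i/\log b$. We take $\delta_k=b^{-k}$ and write $Z$ for a standard normal variable.

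**Theorem 4.7 (Gaussian profile).** *Suppose that for some $\theta\in\mathbb R$*

$$\gamma_k^{1/(p-1)}=\delta_k^{\,2n-\dim\mu_1-\dim\mu_2}\exp\big(-\theta\sqrt k+o(\sqrt k)\big),$$

*where $\theta\ne0$ if $\sigma_1=\sigma_2$. Then, for every continuous cost, every cluster point of $(\rho_k)$ has the form*

$$w\,\bar\pi+(1-w)\,\mu_1\otimes\mu_2,\qquad w=\mathbb P\big(|\sigma_1-\sigma_2|\,Z<\theta\big),$$

*where $\bar\pi$ solves (OT). If (OT) has a unique solution, the whole sequence converges.*

For the proof we choose $L_k=\sqrt k$ and $m_i^k=k(n\log b-h_i)$. The following lemma, proved in Appendix C, states that the value of the density asymptotically carries no information about the position.

**Lemma 4.8.** *Under $f_i^k$, the law of $\ell_i^k$ converges to $\mathcal N(0,\sigma_i^2)$. For $\psi\in\mathcal C(X)$, the conditional expectation of $\psi$ given the function $f_i^k$ satisfies*

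$$\Big\|\mathbb E[\psi\mid f_i^k]-\int\psi\,d\mu_i\Big\|_{L^1(f_i^k)}\to0 .$$

On $\{f_i^k>0\}$, this conditional expectation is the same under $f_i^k$ and under the normalized Lebesgue measure on $X$.

*Proof of Theorem 4.7.* By Lemma 4.8, $\hat\mu_i^k\to\mu_i\otimes\mathcal N(0,\sigma_i^2)$, so Proposition 4.4 applies with the given $\theta$. Let $\hat\pi$ and $\hat\pi^0$ be limits along a common subsequence. We now order the coordinates as $(x,y,u,v)$.

i) *The zero cost.* Conditioning $\rho_k^0$ on $(f_1^k(x),f_2^k(y))$ under the normalized Lebesgue measure preserves the marginals and does not increase the $L^p$ norm. By uniqueness, $\rho_k^0$ is a function of this pair. Hence, for continuous $\psi_1,\psi_2$ and bounded continuous $g$, we may replace each $\psi_i$ by $\mathbb E[\psi_i\mid f_i^k]$ in

$$\int\psi_1(x)\,\psi_2(y)\,g\big(\ell_1^k(x),\ell_2^k(y)\big)\,\rho_k^0 .$$

Lemma 4.8 then shows that $\hat\pi^0=\mu_1\otimes\mu_2\otimes\nu^0$ for some $\nu^0\in\mathcal P(\mathbb R^2)$.

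ii) *The part in $H$.* Let $\nu$ be the law of $(\sigma_1Z,-\sigma_2Z)$. The events $\{\sigma_1Z>s\}$ and $\{-\sigma_2Z>t\}$ are disjoint or cover the whole space. Thus $\nu$ gives every quadrant $\{u>s,v>t\}$ the mass appearing in the first part of Proposition 4.4. Applied to the zero cost, that part shows that $\nu^0$ and $\nu$ agree on the quadrants with $s+t\ge\theta$.

These quadrants are stable under intersection, generate the Borel sets of $H$, and countably many of them cover $H$. So $\nu^0=\nu$ on $H$. The second part of the proposition gives

$$\hat\pi|_H=\mu_1\otimes\mu_2\otimes\nu|_H .$$

By the assumption on $\theta$, we have $\nu(G)=w$ and $\nu(H)=1-w$.

iii) *The remainder.* Let $\pi^*$ solve (OT). The measure $\pi'=\hat\pi-\hat\pi|_H$ has the same $(x,u)$- and $(y,v)$-marginals as $\tilde\pi=\pi^*\otimes\nu|_G$. Its projection to $\Omega$ is therefore $w\bar\pi$ for some $\bar\pi\in\Pi(\mu_1,\mu_2)$. The third part of the proposition yields $w\int c\,d\bar\pi\le w\int c\,d\pi^*$. So $\bar\pi$ is optimal if $w>0$, and for $w=0$ we take $\bar\pi=\pi^*$. ∎

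**Remark 4.9.** Under the independent plan, $\log F_k$ has standard deviation asymptotic to $\sqrt{k(\sigma_1^2+\sigma_2^2)}$ in case (D). The window has the smaller width $|\sigma_1-\sigma_2|\sqrt k$ because the regularization matches large values of one density with small values of the other. If $\sigma_1\ne\sigma_2$ and $\gamma_k$ is any constant multiple of the critical power of $\delta_k$, then $w=1/2$. Exactly half of the mass is then transported optimally, and the other half independently.

## 5 Conclusion

For regularization with respect to the Lebesgue measure, convergence of the plans is governed by how far $\Phi'$ is from a logarithm. This gives an exact parameter rule for smoothing and for discretization, and it singles out the entropy. For given marginals with local dimensions and $L^p$ regularization, the exponent $2n$ in the rule is lowered by the Hausdorff dimensions of the marginals. If the rule is violated, the local dimensions can enter the limit problem as a constraint, and for logarithmic $\Phi'$ as a cost.

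Two cases remain open. For $\sigma_1=\sigma_2$, Theorem 4.7 shows that the transition takes place in a window of width $o(\sqrt k)$, but does not give its profile. For marginals without local dimensions, Theorem 4.2 gives a sufficient condition only.

## Appendix

### A Proof of Lemma 2.3

The function $e(u)=g(u)-ug(L)/L$ satisfies the same hypothesis as $g$, and $e(L)=0$. Let $S=\sup_{[0,L]}|e|$. From $|e(u+L)-e(u)|\le\omega$ we get $|e|\le S+\omega$ on $[0,2L]$. For $u\in[0,L]$ it follows that $2|e(u)|\le|e(2u)|+\omega\le S+2\omega$. Hence $S\le2\omega$, and $|e|\le3\omega$ on $[0,2L]$. ∎

### B Proof of Lemma 3.4

If $(s_k)$ is bounded along a subsequence, take the uniform distribution on $J$. If $s_k\delta_k^n$ is bounded away from zero along a subsequence, take a Dirac measure. It remains to treat the case $s_k\to\infty$, $s_k\delta_k^n\to0$.

Starting from $J$, we construct nested generations of disjoint closed cubes. Suppose that the current generation consists of $N$ cubes of side $r$. Choose $k$, larger than the indices used before, such that

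$$l:=\big\lfloor(Ns_k\delta_k^n)^{-1/n}\big\rfloor\ge1\qquad\text{and}\qquad l\delta_k\le(Ns_k)^{-1/n}<r .$$

Place $l^n$ disjoint closed cubes of side $\delta_k$ in each of the $N$ cubes. Their total number $N'$ satisfies $2^{-n}\le N's_k\delta_k^n\le1$.

Let $\nu$ be the probability measure that gives equal mass to all cubes of each generation. For a selected index $k$, every $B(x,\delta_k)$ meets at most $4^n$ cubes of the corresponding generation. By (1.2),

$$\nu^{\delta_k}\le\frac{4^n\|\eta\|_\infty}{N'\delta_k^n}\le8^n\|\eta\|_\infty s_k,\qquad|\{\nu^{\delta_k}>0\}|\le N'(3\delta_k)^n\le\frac{3^n}{s_k}.\qquad ∎$$

### C Proof of Lemma 4.8

We drop the index $i$ and write $\xi=\sum_jb^{-j}z_j$ and $R_k=f^k(\xi_{\delta_k})$. Since $\mu(\partial Q)=0$, the point $\xi$ lies a.s. in the interior of the cell determined by its first $k$ digits. In case (D) this gives

$$\log R_k=kn\log b+\sum_{j\le k}\log P(z_j).$$

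By Lemma 2.2, the value of $\log R_k$ in case (S) differs from this by a term that is bounded in probability. The central limit theorem proves the first claim.

For the second claim we have to show that

$$\sup_{|g|\le1}\Big|\mathbb E\Big[\Big(\psi(\xi_{\delta_k})-\int\psi\,d\mu\Big)g(R_k)\Big]\Big|\to0,$$

where $g$ ranges over Borel functions. By uniform continuity, it suffices to prove this with the first factor replaced by $\Psi_1-\mathbb E\Psi_1$, where $\Psi_1=\psi(\sum_{j\le m}b^{-j}z_j)$ and $m$ is fixed.

Let $\Psi_1,\dots,\Psi_N$ be the same function evaluated on $N$ consecutive blocks of $m$ digits. Put $l=mN$ and $\xi'=\sum_{j\ge1}b^{-j}z_{l+j}$. With probability tending to one as $k\to\infty$, the cube $B(\xi,2\delta_k)$ lies in the interior of the cell given by $z_1,\dots,z_l$. On this event, self-similarity yields

$$R_k=R_k':=b^{nl}P(z_1)\cdots P(z_l)\,f^{k-l}\big(\xi'_{\delta_{k-l}}\big),$$

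where the same variable $Y$ is used for $\xi_{\delta_k}$ and $\xi'_{\delta_{k-l}}$.

The variable $R_k'$ is invariant under permutations of the first $l$ digits. Therefore, for $|g|\le1$,

$$\big|\mathbb E[(\Psi_1-\mathbb E\Psi_1)\,g(R_k')]\big|=\Big|\mathbb E\Big[\frac1N\sum_{j=1}^N(\Psi_j-\mathbb E\Psi_j)\,g(R_k')\Big]\Big|\le\frac{\|\psi\|_\infty}{\sqrt N}.$$

Letting $k\to\infty$ and then $N\to\infty$ completes the proof. ∎
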